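# Certified Sampling Methods for Monitoring POMDPs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online cost of tracking the belief state of a partially observable Markov decision process (POMDP). With $n$ states, an exact update takes order $n^2$ operations. Known guarantees for cheaper approximations either assume mixing or weaken as the process runs. We give a monitor that works in closed loop for every finite POMDP. For a fixed number of actions it uses $n^{3/2+o(1)}/\varepsilon$ operations at each stage and has expected $\ell_1$ error at most $\varepsilon$. The length of the run affects the cost only through logarithmic factors. The monitor also reports a bound on its own error, and with high probability none of these bounds is ever violated. A dynamic variant keeps the error below $\varepsilon$ at all stages simultaneously, in the same expected amortized time. Bounds on decision quality follow with no separation assumption on the value function.

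## 1 Introduction

Using a POMDP involves two computations. A value function is constructed offline, and a belief state is maintained online so that the value function can be consulted. The second computation has a deadline, since each belief is needed before the next action is taken. For a dense model with $n$ states, Bayesian updating costs order $n^2$ operations per stage.

Poupart, Ortiz and Boutilier [18] asked how much sampling is needed to replace this update without harming the decisions. They noted that sampling saves time when it uses fewer than about $n^2/\log n$ particles. They bounded the loss from one stage of approximation, and they proposed drawing samples until a confidence test is passed. Their multi-stage guarantees require the best $\alpha$-vector to be separated from the others. For the general case they offered a heuristic bound. The underlying difficulty is that their confidence test measures only the newest sampling error, while the particles carry errors from all earlier stages.

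Later analyses control this accumulation through assumptions on the model. Guarantees that are uniform in time use mixing, stability or ergodicity conditions [5, 21, 23], as does the earlier analysis of projection schemes [2]. Without such conditions, the bounds grow with time [15], with a likelihood ratio over whole observation sequences [13], or with the inverse probability of the observed sequence [6]. Some deterioration is real. If a hidden bit never changes and is never observed, repeated multinomial resampling eventually makes the filter certain of its value. See also [8].

Faster exact computation does not fill the gap. A logarithmic factor has been saved for Viterbi decoding [4]. Jin [11] recently obtained a polynomial speedup for the Boolean problem of running a dense automaton on a given word. Neither result supplies probabilities in real time.

In this paper we show that every finite POMDP can be monitored in real time with

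$$\sqrt{|\mathcal A|}\;n^{3/2+o(1)}\,\varepsilon^{-1}\,\operatorname{polylog}\frac{H}{\varepsilon\delta}$$

operations per stage. Here $\mathcal A$ is the action set, $H$ is the number of stages and $\varepsilon$ is the $\ell_1$ error. The monitor reports error bounds that all hold with probability $1-\delta$, even though its outputs drive the actions. To our knowledge, no earlier monitor for general models is both truly subquadratic and accurate over runs of arbitrary polynomial length.

Two devices are combined. The first is a *bracketing filter*. It runs two coupled particle filters, adding a few pseudo-counts to every state in one and removing them in the other. The exact unnormalized belief lies between the two, up to a small factor and with high probability. The observable gap therefore certifies the *accumulated* error. The second device recomputes older beliefs to high precision in the background, so that no bracket has to run for long.

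Several ingredients have precedents. The pseudo-count inequality extends the classical one for Laplace's add-one estimator. Grosse, Ghahramani and Adams [9] sandwich a marginal likelihood, but they need an exact posterior sample. Adaptive sample sizes [7] and asymptotic variance estimates [12] are available for particle filters, but they do not give finite-sample multi-stage certificates. Our background iteration has the form of the parareal method [14]. It samples corrections, as in Halton's method [10] and variance-reduced value iteration [19]. An iterative parallel-in-time filter whose speed depends on forgetting appears in [3].

Section 2 fixes the model. Section 3 introduces and analyzes the bracketing filter. Section 4 builds the real-time monitor and bounds its effect on decisions. Section 5 discusses limitations.

## 2 POMDPs and Belief State Monitoring

### 2.1 Value Functions

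A POMDP has $n\ge2$ states, a finite action set $\mathcal A$, transition matrices $P_a$, a finite observation set with an observation model, bounded rewards, and a discount factor $\beta<1$. The initial belief $b^0$ is known.

As in [18], we suppose for decision making that the optimal value function is available as $V(b)=\max_{\alpha\in\aleph}b\cdot\alpha$. Each $\alpha\in\aleph$ is the value of a conditional plan with first action $A(\alpha)$, and $ma(b)$ denotes a maximizing vector. The monitors themselves do not use $\aleph$.

### 2.2 Belief State Monitoring

Vectors are rows indexed by states. We write $\|v\|$ for the $\ell_1$ norm. Absolute values $|v|$, products $v\circ w$ and inequalities are entrywise.

At stage $t\ge1$ the monitor learns the action $a^{t-1}$ and the observation $o^t$. Let $P_t=P_{a^{t-1}}$ and $g_t(j)=\Pr(o^t\mid S^t=j,a^{t-1})$. Exact monitoring computes

$$y_0=b^0,\qquad x_t=y_{t-1}P_t,\qquad y_t=x_t\circ g_t,\qquad b^t=y_t/\|y_t\|.$$

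Until Section 4.4 we assume that all transition probabilities are at least $p>0$. Costs will depend only on $\log(1/p)$, so $1/p$ may be far larger than the horizon. Note that $p\le1/n$, that $\|x_t\|=\|y_{t-1}\|$, and that

$$x_t(j)\ge p\,\|x_t\|. \tag{1}$$

We consider two kinds of input stream.

- A *model-driven* stream has its states and observations generated by the POMDP. Actions may depend in any way on past observations, on the monitor's past outputs and draws, and on independent randomness. They have no other access to the hidden state.
- A *fixed* stream is any sequence of actions and observations chosen in advance, with every $g_t\ne0$. It need not resemble data from the model.

In a model-driven stream, an observation with likelihood vector $g\ne0$ has conditional probability $x_t\cdot g/\|x_t\|$. When it occurs, $\|y_t\|=x_t\cdot g$. Since the likelihood vectors sum to the all-ones vector $\mathbf 1$, we obtain:

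**Fact 1** *Let the stream be model-driven. Let $v\ge0$ be determined by the information available just before $o^t$ is revealed, including $a^{t-1}$ and all random draws so far. Conditionally on that information,*

$$\mathbb E\left[\frac{v\cdot g_t}{\|y_t\|}\right]=\frac{\|v\|}{\|y_{t-1}\|}.$$

### 2.3 Cost of Monitoring

We count arithmetic operations, comparisons, table lookups and uniform random draws at unit cost. The vector $g_t$ can be read in time $O(n)$. Cumulative tables, built offline in time $O(|\mathcal A|n^2)$, allow a draw from any row of any $P_a$ in time $O(\log n)$. The notation $\tilde O$ hides factors polynomial in $\log(nH/(p\varepsilon\delta))$.

Let $\mathsf M(W)$ be the cost of multiplying each of $W$ given vectors by a specified one of the matrices $P_a$. The only algebraic result we need is the following. For every $\gamma>0$, a real $\lceil\sqrt n\rceil\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(n^{2+\gamma})$ operations [16, 22], a bound that builds on [17]. Grouping the vectors by action gives

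$$\mathsf M(W)=O\big(n^{2+\gamma}(|\mathcal A|+W/\sqrt n)\big). \tag{2}$$

## 3 Particle Filtering with Certificates

### 3.1 A Bracketing Filter

Suppose that at some stage $s$ we hold vectors $l_s,u_s$ such that, for some $0\le\theta<1$,

$$(1-\theta)y_s\le l_s\le y_s\le u_s\le(1+\theta)y_s. \tag{3}$$

At stage $0$ we can take $l_0=u_0=b^0$. Fix positive integers $N$ and $q$. For $t>s$, an update has four steps.

(a) Draw $N$ independent particles. For each, draw $i$ from $u_{t-1}/\|u_{t-1}\|$ and then $j$ from $P_t(i,\cdot)$. Mark the particle with probability $l_{t-1}(i)/u_{t-1}(i)$.

(b) Let $C(j)$ be the number of particles that land in $j$, and let $D(j)$ be the number of these that are marked.

(c) Set

$$\bar u_t(j)=\frac{\|u_{t-1}\|}{N}\big(C(j)+q\big),\qquad \bar l_t(j)=\frac{\|u_{t-1}\|}{N}\big(D(j)-q\big)_+ .$$

(d) Set $u_t=\bar u_t\circ g_t$ and $l_t=\bar l_t\circ g_t$.

An update costs $O(n+N\log n)$. We always have $0\le l_t\le u_t$, and $u_t$ has the same support as $y_t$. The filter's estimate and its *width* are

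$$\tilde b^t=\frac{u_t}{\|u_t\|},\qquad w_t=1-\frac{\|l_t\|}{\|u_t\|}.$$

### 3.2 One-Stage Analysis

The pseudo-counts are chosen to control $q$th moments. Let $X$ be binomial with parameters $N$ and $\pi$. Its factorial moments give

$$\mathbb E\,(X-q)_+^{\,q}\le \mathbb E\,X(X-1)\cdots(X-q+1)\le (N\pi)^q .$$

For $\pi>0$ we also have

$$\mathbb E\,(X+q)^{-q}\le\mathbb E\,\frac{X!}{(X+q)!}
=\frac{N!}{(N+q)!\,\pi^q}\sum_{k=0}^N\binom{N+q}{k+q}\pi^{k+q}(1-\pi)^{N-k}\le (N\pi)^{-q}.$$

For $t>s$, define

$$\rho_t(j)=\left(\frac{x_t(j)}{\bar u_t(j)}\right)^{q}+\left(\frac{\bar l_t(j)}{x_t(j)}\right)^{q}.$$

On the support of $y_t$ this equals $(y_t(j)/u_t(j))^q+(l_t(j)/y_t(j))^q$. We use the latter expression to define $\rho_s$ on the support of $y_s$. By (3), $\rho_s\le2$.

Condition on the past, including $a^{t-1}$. Then $C(j)$ and $D(j)$ are binomial, with success probabilities $(u_{t-1}P_t)(j)/\|u_{t-1}\|$ and $(l_{t-1}P_t)(j)/\|u_{t-1}\|$. The two moment bounds give

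$$\mathbb E[\rho_t(j)\mid\text{past}]\le
\left(\frac{x_t(j)}{(u_{t-1}P_t)(j)}\right)^{q}+\left(\frac{(l_{t-1}P_t)(j)}{x_t(j)}\right)^{q}.$$

Now reverse the transition arc by setting $Q_t(j,i)=y_{t-1}(i)P_t(i,j)/x_t(j)$. For each $j$ this is a distribution over $i$. The ratio $(u_{t-1}P_t)(j)/x_t(j)$ is the average of $u_{t-1}(i)/y_{t-1}(i)$ under this distribution, and likewise for $l_{t-1}$. The functions $z^{-q}$ and $z^q$ are convex, so Jensen's inequality yields

$$\mathbb E[\rho_t(j)\mid\text{past}]\le\sum_i Q_t(j,i)\,\rho_{t-1}(i). \tag{4}$$

### 3.3 Multi-stage Analysis

Inequality (4) has no additive error term, so it can be iterated without loss.

For a fixed stream the kernels $Q_t$ are deterministic. Induction gives $\mathbb E\rho_t(j)\le2$, and hence $\mathbb E\max_j\rho_t(j)\le2n\le2/p$.

For a model-driven stream the kernels depend on earlier samples through the actions. We therefore weight the states by the true belief, and set

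$$\Phi_t=\sum_j b^t(j)\rho_t(j),\qquad \bar\Phi_t=\sum_j\frac{x_t(j)}{\|x_t\|}\rho_t(j).$$

Fact 1 with $v=x_t\circ\rho_t$ gives $\mathbb E\Phi_t=\mathbb E\bar\Phi_t$. Since $\sum_jx_t(j)Q_t(j,i)=y_{t-1}(i)$, inequality (4) gives $\mathbb E\bar\Phi_t\le\mathbb E\Phi_{t-1}$. Thus $\mathbb E\bar\Phi_t\le2$. By (1), we again have $\mathbb E\max_j\rho_t(j)\le2/p$.

Fix $0<\lambda\le1/2$. Call the bracket *valid* at stage $t$ if

$$e^{-\lambda}l_t\le y_t\le e^{\lambda}u_t .$$

An invalid bracket has $\max_j\rho_t(j)>e^{q\lambda}$, so Markov's inequality bounds the probability of this event.

When the bracket is valid, both $b^t$ and $\tilde b^t$ dominate the vector $e^{-2\lambda}l_t/\|u_t\|$. The mass of this vector is $e^{-2\lambda}(1-w_t)\ge1-w_t-2\lambda$. We have proved:

**Theorem 2** *Assume (3), and let the stream be fixed or model-driven. For every $N$ and every $t>s$, the bracket is valid at stage $t$ except with probability at most $(2/p)e^{-q\lambda}$. When it is valid,*

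$$\|\tilde b^t-b^t\|\le 2w_t+4\lambda .$$

The failure probability depends on neither $N$ nor $t-s$. Too few particles, or unexpected data, can only make the bracket wide.

We next show that the bracket is narrow on model-driven streams. Put

$$\kappa=\frac{nq}{N},\qquad U_t=\frac{\|u_t\|}{\|y_t\|},\qquad G_t=\frac{\|u_t\|-\|l_t\|}{\|y_t\|}\ge0 .$$

Step (c) gives $\|\bar u_t\|=(1+\kappa)\|u_{t-1}\|$ and

$$\|l_{t-1}\|-\kappa\|u_{t-1}\|\le\mathbb E[\,\|\bar l_t\|\mid\text{past}]\le\|l_{t-1}\| .$$

By Fact 1, it follows that

$$\mathbb E[U_t\mid\text{past}]=(1+\kappa)U_{t-1},\qquad
G_{t-1}\le\mathbb E[G_t\mid\text{past}]\le G_{t-1}+2\kappa U_{t-1}.$$

Initially $U_s\le2$ and $G_s\le2\theta$. Summing over $m$ stages gives $\mathbb EG_{s+m}\le2\theta+4((1+\kappa)^m-1)$. If $m\kappa\le1$, then $(1+\kappa)^m-1\le2m\kappa$. Finally, $w_t=G_t/U_t$, and a valid bracket has $U_t\ge e^{-\lambda}\ge1/2$.

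**Proposition 3** *Assume (3), let the stream be model-driven, and let $m\kappa\le1$. Then $G_s,\dots,G_{s+m}$ is a nonnegative submartingale whose expectations are at most $2\theta+8m\kappa$. At every valid stage, $w_t\le2G_t$.*

Thus $\tilde O(nm/\varepsilon^2)$ particles give a certificate of expected size $\varepsilon$ for $m$ stages. To keep this cost subquadratic, we must restart the filter regularly from vectors that satisfy (3).

## 4 Monitoring in Real Time

### 4.1 Checkpoints

Suppose we hold a *checkpoint* $\hat y_s$ with $y_s/2\le\hat y_s\le2y_s$, and the next $W$ actions and observations have already arrived. We want to advance the checkpoint by $W$ stages. Its error must be small enough to be accumulated over the whole run.

Renumber the stages so that $s=0$. Within this subsection put $g_0=\mathbf 1$, and define

$$M_t=\operatorname{diag}(g_{t-1})P_t,\qquad \hat x_0=\hat y_0,\qquad \hat x_t=\hat x_{t-1}M_t .$$

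Exact updating would return $\hat x_W\circ g_W$. Its $W$ products depend on one another, so they cannot be batched directly. We instead batch the products for a guessed trajectory and correct the guess by sampling.

For a signed vector $d$, define a random estimate $\mathrm{Samp}_t(d)$ of $dM_t$ as follows. Let $v=d\circ g_{t-1}$, and return $0$ if $v=0$. Otherwise draw $N'=9nW$ independent pairs, with $i$ drawn from $|v|/\|v\|$ and $j$ from $P_t(i,\cdot)$. Each pair adds $\operatorname{sign}(v(i))\|v\|/N'$ to coordinate $j$. This estimate is unbiased, and for every vector $z$,

$$\operatorname{Var}\big(\mathrm{Samp}_t(d)\cdot z\big)\le\frac{\|v\|}{N'}\sum_j(|v|P_t)(j)\,z(j)^2 . \tag{5}$$

Start from the guess $\psi_0=\hat x_0$ and $\psi_1=\dots=\psi_W=0$. A *sweep* has three steps.

(a) Compute all $W$ products $\psi_{t-1}M_t$ in one batch.

(b) Put $\psi'_0=\hat x_0$. For $t=1,\dots,W$ in order, use fresh samples to compute

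$$\psi'_t=\psi_{t-1}M_t+\mathrm{Samp}_t(\psi'_{t-1}-\psi_{t-1}).$$

(c) Replace $\psi$ by $\psi'$.

After $K$ sweeps, use one more batch to test, for a given $\zeta\in(0,1)$, whether

$$|\psi_t-\psi_{t-1}M_t|\le\zeta\,\psi_{t-1}M_t\qquad\text{for all }1\le t\le W. \tag{6}$$

If the test passes, output $\hat y_W=\psi_W\circ g_W$. In that case induction gives $(1-\zeta)^t\hat x_t\le\psi_t\le(1+\zeta)^t\hat x_t$, whatever the stream and the samples were. It remains to show that the test usually passes.

**An envelope.** The analysis uses vectors that the algorithm never computes. Set $f_0=\hat x_0$ and

$$m_t=f_{t-1}\cdot g_{t-1},\qquad f_t=f_{t-1}M_t+\frac{m_t}{nW}\mathbf 1 .$$

Write $M_{r,t}=M_{r+1}\cdots M_t$, with $M_{t,t}$ the identity. Unrolling the recursion shows that $f_t\ge\hat x_t$, and that

$$f_r(j)M_{r,t}(j,k)\le f_t(k),\qquad
\sum_{r=1}^t m_r\sum_jM_{r,t}(j,k)\le nW f_t(k). \tag{7}$$

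**Each sweep halves the error.** Condition on $\hat y_0$ and on the data of the window, all of which precede the sweeps. Let $e=\psi-\hat x$, $e'=\psi'-\hat x$ and $d=e'-e$. Suppose that $\mathbb E\,e_t(k)^2\le\sigma^2f_t(k)^2$ for all $t$ and $k$. We show by induction on $t$ that

$$\mathbb E\,e'_t(k)^2\le\tfrac14\sigma^2f_t(k)^2. \tag{8}$$

This is clear for $t=0$. Step (b) gives $e'_t=e'_{t-1}M_t+\xi_t$, where $\xi_t=\mathrm{Samp}_t(d_{t-1})-d_{t-1}M_t$. The $\xi_t$ are martingale differences. Hence the terms of $e'_t=\sum_{r\le t}\xi_rM_{r,t}$ are orthogonal.

For $r\le t$, the induction hypothesis and the triangle inequality give $\mathbb E\,d_{r-1}(i)^2\le\frac94\sigma^2f_{r-1}(i)^2$. Put $v=d_{r-1}\circ g_{r-1}$. Applying Cauchy–Schwarz to each pair of coordinates gives

$$\mathbb E\big[\|v\|\,(|v|P_r)(j)\big]\le\tfrac94\sigma^2m_r\,(f_{r-1}M_r)(j)\le\tfrac94\sigma^2m_rf_r(j).$$

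Using (5) and then the two parts of (7), we obtain

$$\mathbb E\,e'_t(k)^2\le\frac{9\sigma^2}{4N'}\sum_{r=1}^tm_r\sum_jf_r(j)M_{r,t}(j,k)^2
\le\frac{9\sigma^2nW}{4N'}f_t(k)^2 .$$

Since $N'=9nW$, this is (8). The initial guess satisfies the hypothesis with $\sigma=1$. After $K$ sweeps we therefore have $\mathbb E|e_t(k)|\le2^{-K}f_t(k)$.

**The envelope is small on model-driven streams.** We have $\|f_t\|=(1+1/W)m_t$ and $\|f_1\|/\|x_1\|\le2(1+1/W)$. Fact 1 with $v=f_t$ gives

$$\mathbb E\frac{\|f_{t+1}\|}{\|x_{t+1}\|}=\Big(1+\frac1W\Big)\,\mathbb E\frac{\|f_t\|}{\|x_t\|}.$$

These expectations are therefore at most $2(1+1/W)^W<5.5$. Also $\hat x_t(k)\ge p\|x_t\|/2$ by (1). Thus $\mathbb E[f_t(k)/\hat x_t(k)]\le11/p$ for $1\le t\le W$.

Test (6) passes whenever $|e_t|\le\zeta\hat x_t/3$ for all $t$. Indeed, its left side is then at most $2\zeta\hat x_t/3$, while $\psi_{t-1}M_t\ge2\hat x_t/3$. Markov's inequality and a union bound over $t$ and $k$ complete the proof of the following.

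**Proposition 4** *The procedure takes $O\big((K+1)(\mathsf M(W)+nW^2\log n)\big)$ operations. If its test passes, the output lies between $(1-\zeta)^W$ and $(1+\zeta)^W$ times the result of $W$ exact updates of the input. On a model-driven stream, the test fails with probability at most $33\,nW2^{-K}/(p\zeta)$.*

### 4.2 Monitoring with a Fixed Budget

Fix a horizon $H$, a window length $W$, and $\varepsilon,\delta\in(0,1/2)$. Set

$$\lambda=\frac{\varepsilon}{16},\qquad\theta=\frac{\varepsilon}{64n^2},\qquad\zeta=\frac{\theta}{10H},\qquad\delta_0=\min\Big\{\delta,\frac{\varepsilon}{16},\frac1{n^2}\Big\},$$

$$q=\Big\lceil\frac1\lambda\ln\frac{12Hn}{p\delta_0}\Big\rceil,\qquad
N=\Big\lceil\frac{400\,nWq}{\varepsilon}\Big\rceil,\qquad
K=\Big\lceil\log_2\frac{33nH}{p\zeta\delta_0}\Big\rceil .$$

Starting from $\hat y_0=b^0$, compute checkpoints at the multiples of $W$. Suppose for the moment that any checkpoint whose test fails is recomputed by exact updates. Then every checkpoint satisfies

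$$(1-\theta/10)\,y_s\le\hat y_s\le(1+\theta/5)\,y_s .$$

So Proposition 4 applies to every window. Moreover, $l_s=(1-\theta/3)\hat y_s$ and $u_s=(1+\theta/3)\hat y_s$ satisfy (3).

Let *epoch* $k$ consist of stages $kW+1,\dots,(k+1)W$. For each $k\ge1$, schedule the work as follows.

(a) During epoch $k$, compute $\hat y_{kW}$ from the data of epoch $k-1$. Spread this work evenly over the stages.

(b) During epoch $k+1$, run a bracketing filter from stage $kW$, at two updates per stage. It never needs data that have not arrived, and it is up to date when the epoch ends.

(c) During epoch $k+2$, run this filter at one update per stage. Report its estimate $\tilde b^t$ and the bound $\varepsilon_t=\min\{2,\,2w_t+4\lambda\}$.

A filter started from $b^0$ reports during epochs $0$, $1$ and $2$. Each filter makes at most $3W$ updates, and each stage requires at most three updates.

Some draws are made later than the stage they concern. Each such draw depends only on the stream up to that stage, on earlier draws and on fresh randomness. The joint distribution is therefore unchanged if we regard it as made at that stage. Hence the results of Section 3 apply.

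A monitor with a deadline cannot afford an exact recomputation. If a test fails, our monitor reports the uniform distribution and the trivial bound $\varepsilon_t=2$ from then on. We keep the recomputed checkpoints only in the analysis, so that every filter is defined.

By Theorem 2 and a union bound, all brackets are valid except with probability $\delta_0$. Now let the stream be model-driven. By Proposition 4, all tests pass except with probability $\delta_0$. Since $W\kappa\le\varepsilon/400$, Proposition 3 with $m=3W$ gives

$$\mathbb E\varepsilon_t\le4\lambda+4(2\theta+24W\kappa)+4\delta_0
\le\frac\varepsilon4+\frac\varepsilon8+\frac{96\,\varepsilon}{400}+\frac\varepsilon4<\varepsilon .$$

**Theorem 5** *The monitor uses at most*

$$B(W)=\tilde O\Big(\frac{nW}{\varepsilon^2}+\frac{\mathsf M(W)}{W}\Big)$$

*operations at each stage. On any fixed or model-driven stream, with probability at least $1-\delta$ we have $\|\tilde b^t-b^t\|\le\varepsilon_t$ for all $t\le H$. On a model-driven stream, $\mathbb E\varepsilon_t\le\varepsilon$ for every $t\le H$.*

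### 4.3 Dynamic Sample Generation

An occasional surprising observation can widen the bracket. If we require error at most $\varepsilon$ at every stage, we can use the certificate as a stopping rule, in the spirit of [18].

Give each filter *levels* $r=0,1,\dots$, where level $r$ uses $2^rN$ particles and its own random draws. At the first level with $2^rN\ge n^2$, propagate $l$ and $u$ by exact updates instead. That level preserves (3), so its bound is at most $4\theta+4\lambda<\varepsilon$.

Each filter begins at level $0$. Whenever it is about to report $\varepsilon_t>\varepsilon$, rerun it from its checkpoint at the next level. Repeat if necessary, and keep the new level for the rest of that filter's life. Checkpoints that fail their test are now actually recomputed.

For the analysis, regard all levels as running from the start, with only the levels used being paid for. There are at most $6Hn$ combinations of filter, sampling level and stage. By the choice of $q$, all of these brackets are valid except with probability $\delta_0$. Every reported bound is then correct and at most $\varepsilon$.

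Now consider the cost on a model-driven stream. Level $r+1$ is used only if level $r$ reaches $w_t>3\varepsilon/8$. If its bracket is valid, this implies $G_t>3\varepsilon/16$. By Proposition 3 and Doob's maximal inequality, the probability that level $r+1$ is used is at most

$$\frac{16}{3\varepsilon}\big(2\theta+24W\kappa\,2^{-r}\big)+\delta_0\le2^{-r}+2n^{-2}\le3\cdot2^{-r},$$

where $\kappa=nq/N$. An update at level $r+1$ costs $O(2^rN\log n)$. Each of the $O(\log n)$ levels therefore adds $O(N\log n)$ to the expected cost per stage. Recomputing checkpoints adds $O(\delta_0Hn^2)=O(H)$ to the expected total cost.

**Theorem 6** *On any fixed or model-driven stream, with probability at least $1-\delta$ the dynamic monitor satisfies $\|\tilde b^t-b^t\|\le\varepsilon$ for all $t\le H$. On a model-driven stream, its expected total cost is $\tilde O(H\,B(W))$.*

### 4.4 Arbitrary POMDPs and Decision Quality

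We now remove the assumption $p>0$ for model-driven streams. Put $\eta=\varepsilon\delta/(32H^2)$ and

$$P'_a(i,j)=(1-\eta)P_a(i,j)+\eta/n .$$

Run either monitor for this smoothed model, with parameters $\varepsilon/4$ and $\delta/4$. Add $\varepsilon/4$ to each reported bound.

For any controller, the true law of the first $H$ stages is at most $(1-\eta)^{-H}\le2$ times the smoothed law. So failure probabilities, expected bounds and expected costs at most double.

It remains to compare the smoothed beliefs $b'^{\,t}=y'_t/\|y'_t\|$ with the true ones. We have $y'_t\ge(1-\eta)^ty_t$. Therefore

$$Y_t=\frac{\|y'_t\|}{(1-\eta)^t\|y_t\|}\ge1,\qquad b'^{\,t}\ge b^t/Y_t,\qquad\|b'^{\,t}-b^t\|\le2(Y_t-1).$$

Fix the randomness of the controller and the monitor. Then $\|y_t\|$ and $\|y'_t\|$ are the probabilities of the observation sequence under the two models. Hence $\mathbb E[\|y'_t\|/\|y_t\|]\le1$ under the true model, and $\mathbb E(Y_t-1)\le2H\eta$. By Markov's inequality and a union bound, $\|b'^{\,t}-b^t\|\le\varepsilon/4$ for all $t\le H$, except with probability $16H^2\eta/\varepsilon=\delta/2$.

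Finally, choose $W=\lceil\varepsilon\sqrt{|\mathcal A|n}\,\rceil$ and apply (2). If $\varepsilon\sqrt{|\mathcal A|n}<1$, exact updating already meets the bound below. We arrive at the main result.

**Theorem 7** *Fix $\gamma>0$. For every finite POMDP, every horizon $H$ and all $\varepsilon,\delta\in(0,1/2)$, there is a bound*

$$B=O\Big(\sqrt{|\mathcal A|}\;n^{3/2+\gamma}\,\varepsilon^{-1}\operatorname{polylog}\frac{nH}{\varepsilon\delta}\Big)$$

*such that, after $O(|\mathcal A|n^2)$ offline operations, the following hold on every model-driven stream.*

*(a) The fixed-budget monitor uses at most $B$ operations at each stage. With probability at least $1-\delta$, it satisfies $\|\tilde b^t-b^t\|\le\varepsilon_t$ for all $t\le H$. Its reported bounds satisfy $\mathbb E\varepsilon_t\le\varepsilon$.*

*(b) The dynamic monitor uses at most $HB$ operations in expectation. With probability at least $1-\delta$, it satisfies $\|\tilde b^t-b^t\|\le\varepsilon$ for all $t\le H$.*

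The subquadratic conclusion does not depend on the recent bound (2). Let $|\mathcal A|$ and $\varepsilon$ be fixed. The rectangular multiplication bound of [1], with $W=\lceil n^{0.5275}\rceil$, gives exponent $1.528$ in Theorems 5 and 6. Strassen's algorithm [20] alone, with $W=\lceil n^{0.84}\rceil$, gives exponent $1.84$.

We turn to decisions. Suppose the agent chooses $\alpha^t=ma(\tilde b^t)$ and executes $A(\alpha^t)$, with $\tilde b^0=b^0$. The cost of this maximization is the same as under exact monitoring and is not included in $B$. Let $R$ be the largest range $\max_j\alpha(j)-\min_j\alpha(j)$ of a vector in $\aleph$. Let $h$ bound the loss from arbitrary behavior. With $\alpha^*=ma(b^t)$,

$$V(b^t)-b^t\cdot\alpha^t\le(b^t-\tilde b^t)\cdot(\alpha^*-\alpha^t)\le R\,\|b^t-\tilde b^t\| .$$

Executing $A(\alpha^t)$ and then acting optimally is worth at least $b^t\cdot\alpha^t$. So the right side also bounds the loss from this one action. The true belief $b^t$ is the conditional law of the state given everything the agent knows. The Bellman equation therefore telescopes, and the total expected loss is the discounted sum of these one-action losses. Both monitors satisfy $\mathbb E\|b^t-\tilde b^t\|\le\varepsilon+2\delta$ for $t\le H$.

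**Corollary 8** *With either monitor of Theorem 7, the expected loss $E$ relative to the optimal policy satisfies*

$$E\le\frac{\beta R\,(\varepsilon+2\delta)}{1-\beta}+\beta^{H+1}h .$$

*With the dynamic monitor, with probability at least $1-\delta$, every vector chosen at stages $t\le H$ is within $R\varepsilon$ of optimal for the true belief.*

Taking $H$ of order $(1-\beta)^{-1}\log(h/(R\varepsilon))$ makes the last term at most $R\varepsilon$. For given $\varepsilon$ and $\delta$, the cost per stage then depends on the effective horizon only through logarithms. The bound has the form suggested heuristically in Eq. 4 of [18], and it requires no separation between $\alpha$-vectors.

## 5 Concluding Remarks

Quadratic work per stage is not necessary for accurate real-time monitoring of a dense POMDP, even when the process never forgets. A sampling method can also certify its own accumulated error while its estimates are being used to choose actions.

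The results have several limits. They concern explicitly represented state spaces, and they do not make monitoring tractable for exponentially large factored models. Corollary 8 is proved for the new monitors, not for the filter of [18]. We have counted arithmetic operations without analyzing rounding, and we report no experiments. The exponent $3/2$ relies on multiplication algorithms that are not currently practical, although the certificates of Section 3 need no fast multiplication.

We have not shown that $3/2$ is optimal. It arises from balancing order $nW$ samples per stage against one pass over the model every $W$ stages. Our analysis charges sampling error to individual states, even when later transitions average that error away. Exploiting this averaging may permit longer windows. Another question is whether brackets can be maintained over a factored representation, with pseudo-counts attached to a small number of regions instead of to every state.
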